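\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{p_{k+\frac12}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\scol}{\mathsf{c}}
\newcommand{\st}{\mathsf{t}}

\begin{document}
\title{\bf\large THE WORST-CASE CONVERGENCE RATE\\
OF ITERATIVE MARKOVIAN FITTING\\ IS NP-HARD TO APPROXIMATE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider the Schr\"odinger bridge problem on a finite set $\X$ with $N\ge1$ intermediate times. We write a trajectory as $(x,\z,y)\in\X^{N+2}$, where $x,y$ are the endpoints and $\z=(z_1,\dots,z_N)$. The data are a Markov process $q>0$ on $\X^{N+2}$ and two distributions $\mu,\nu>0$ on $\X$. The bridge $p^*$ minimizes $KL(p\|q)$ among the processes under which $x\sim\mu$ and $y\sim\nu$. It has the form $p^*=a^*(x)\,q(x,\z,y)\,b^*(y)$ with $a^*,b^*>0$, see \cite{Leonard}, so it is Markov.

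Iterative Markovian Fitting (IMF) was introduced in \cite{Peluchetti,DSBM} and adapted to this setting in \cite{ASBM,CSBM}. It starts from $p_0=q(\z|x,y)\eta(x,y)$, where $\eta$ is any coupling of $\mu$ and $\nu$, and repeats
\[
\ph=p_k(x,z_1)\prod_{j=1}^{N-1}p_k(z_{j+1}|z_j)\;p_k(y|z_N),\qquad
p_{k+1}=q(\z|x,y)\,\ph(x,y).
\]
Let $\pi_k,\pi^*$ be the laws of $(x,y)$ under $p_k,p^*$, and put $f_k:=KL(p_k\|p^*)=KL(\pi_k\|\pi^*)$. The \textbf{rate} $\lambda=\lambda(q,\mu,\nu)$ is the largest number in $[0,1]$ such that
\begin{equation}\label{rate}
f_k\le(1-\lambda)^{k-1}f_0\qquad\text{for all $k\ge1$ and all initial couplings $\eta$.}
\end{equation}

Sokolov and Korotin \cite{SK} proved that $\lambda\ge m^3/4$, where $m=\varepsilon_q^{N+2}\min\mu\min\nu$ and $\varepsilon_q=\min q(\z|x,y)$. For diffusions, exponential convergence is proved in \cite{GCD} for long time horizons under log-concavity type assumptions. A short comparison argument (Lemma~\ref{basic}) improves the bound of \cite{SK} to
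\[
\lambda\ \ge\ \alpha:=\sum_{\z}\min_{x,y}q(\z|x,y)\ \ge\ |\X|^N\varepsilon_q .
\]
This bound sees only the smallest bridge probabilities, and it can be tiny when IMF is fast. One would like to replace it by a quantity that tracks $\lambda$ on every input, as the spectral gap tracks the mixing time of a reversible chain. We show that \textbf{no such quantity can be computed in polynomial time unless $\mathrm{P}=\mathrm{NP}$}. An input consists of $\mu$, $\nu$, and the initial law and transition matrices of $q$, all listed as positive rationals.

\begin{theorem}\label{hard}
There are absolute constants $c,C>0$ such that the following holds for every fixed $N\ge1$, with $\tau:=\min\{2^{-|\X|},\,C|\X|^2\alpha\}$.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish inputs with $\lambda\ge c$ from inputs with $\lambda\le\tau$.
\item[(b)] Let $\hat\lambda$ be computable in polynomial time and satisfy $\hat\lambda\le\lambda$ on all inputs. Unless $\mathrm{P}=\mathrm{NP}$, there are infinitely many inputs with $\lambda\ge c$ and $\hat\lambda\le\tau$.
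\end{enumerate}
For fixed $\theta\in(0,1)$, both claims also hold for inputs whose entries have $O(\log|\X|)$ bits, with $\tau:=\min\{|\X|^{-1},\alpha^{1-\theta}\}$.
\end{theorem}

The bound $\alpha$ underestimates $\lambda$ by a factor of at most $1/\alpha$. By Theorem~\ref{hard}, this guarantee is optimal up to a factor $O(|\X|^2)$ among all polynomial-time bounds, unless $\mathrm{P}=\mathrm{NP}$. Like the theorem of \cite{SK}, the result concerns general, time-inhomogeneous references and the worst initial coupling. We claim nothing about the start $\eta=\mu\otimes\nu$ or about the particular references used in \cite{CSBM}.

The closest earlier result that we know is due to Bhatnagar, Bogdanov and Mossel \cite{BBM}. They prove that testing convergence of a Markov chain from the worst start is coNP-hard, and we share their idea of turning a satisfying assignment into a trap. Their chains have exponentially many states and are described by circuits, whereas all our matrices are written out. Other related hardness results concern the simulation of succinct quadratic dynamical systems \cite{ARV} and the stability of polynomial vector fields \cite{AMT}. Our view of the Markov projection as a recombination of endpoints follows the theory of quadratic systems \cite{CS}, where it is also known that the linearized rate can exceed the rate of entropy decay.

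We use one fact from complexity theory. For some $\epsilon>0$ it is NP-hard to distinguish satisfiable formulas from formulas in which at most a fraction $1-\epsilon$ of the clauses can be satisfied, even if each clause has three literals and each variable occurs five times \cite[Proposition~2.1.2]{Feige}. Make the occurrences of literals the vertices of a graph, and join two of them if they share a clause or contradict each other. The independence number is then the largest number of clauses that can be satisfied together. Hence there is $\delta>0$, which we fix with $1/\delta\ge3$ an integer, for which it is NP-hard to distinguish two kinds of graphs with $n$ vertices and degrees at most $6$. A \textbf{yes-graph} has an independent set of size $n/3$. In a \textbf{no-graph}, all independent sets have size at most $(1/3-\delta)n$. Theorem~\ref{hard} follows from the next statement, which is unconditional.

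\begin{theorem}\label{family}
There are absolute constants $c,C>0$ with the following property. For a graph $G$ with $n$ vertices and degrees at most $6$, any $N\ge1$ and any $0<\gamma\le c/n$, the problem constructed below has $n\le|\X|\le Cn$, $\mu=\nu\ge c/n$ and $\alpha\ge c\gamma/n$. Moreover:
\begin{enumerate}
\item[(a)] If $G$ is a no-graph, then $\lambda\ge c$.
\item[(b)] If $G$ is a yes-graph, then for some $\eta$ we have $f_k\ge f_0/2>0$ for all $k\le c/(n\gamma)$. In particular, $\lambda\le Cn\gamma$.
\item[(c)] For every $G$ and $\eta$, we have $f_{k+1}\le(1-c)f_k$ whenever $f_k\le c$.
\end{enumerate}
\end{theorem}

For one fixed yes-graph and $\gamma\to0$, the state space and the marginals stay fixed and $\lambda\asymp\alpha\to0$, while IMF contracts at a constant rate near $p^*$. So linearization at the bridge does not reveal the slow phase.

Put $d(s,t):=s\ln(s/t)-s+t$ for $s\ge0$, $t>0$. This function is homogeneous of degree one, $KL(p\|p')=\sum d(p,p')$ for measures of equal mass, and
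\[
(\sqrt s-\sqrt t)^2\le d(s,t)\le(s-t)^2/t .
\]
Note that $\ph>0$, and that $\ph$ and $p_k$ have the same marginals at each two consecutive times.

\begin{lemma}\label{basic}
For all positive functions $a,b$ on $\X$,
\begin{gather}
f_k-f_{k+1}=KL(p_k\|\ph)+KL(\ph\|p_{k+1}),\label{pyth}\\
f_k\le\sum_{x,y}d\bigl(\pi_k(x,y),\,q(x,y)a(x)b(y)\bigr).\label{var}
\end{gather}
Consequently $f_{k+1}\le(1-\alpha)f_k$ and $\lambda\ge\alpha$.
\end{lemma}
\begin{proof}
The function $\ln(\ph/p^*)$ is a sum of functions of two consecutive states, so it has the same mean under $p_k$ and $\ph$. The function $\ln(p_{k+1}/p^*)$ depends only on $(x,y)$, so it has the same mean under $\ph$ and $p_{k+1}$. This gives the known identity \eqref{pyth}, cf.\ \cite{DSBM,ASBM}. Next, for $\xi=q(x,y)a(x)b(y)$ the function $\ln(\pi^*/\xi)$ is a function of $x$ plus a function of $y$. Therefore $\sum d(\pi_k,\xi)=f_k+\sum d(\pi^*,\xi)$, which proves \eqref{var}.

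The last claim is a comparison in the style of \cite{HS}. Since $\ph$ and $q$ are Markov, $\ph/q=a_\z(x)b_\z(y)$ for each $\z$. By \eqref{var},
\[
KL(p_k\|\ph)=\sum_{\z}\sum_{x,y}q(\z|x,y)\,d\bigl(\pi_k(x,y),q(x,y)a_\z(x)b_\z(y)\bigr)\ge\alpha f_k.\qedhere
\]
\end{proof}

We now construct the problem of Theorem~\ref{family}. Let $V$ be the vertex set of $G$, and put
\[
\kappa:=\delta/8,\qquad L:=1000/\kappa,\qquad M:=Ln,\qquad 0<\gamma\le1/(8M).
\]
From here on, $c,C$ are positive constants that may change from line to line and do not depend on $G,n,N,\gamma,\eta,k$. The state space is
\[
\X:=H\sqcup V\sqcup O,\qquad H:=\{0,1\},\qquad |O|=3M .
\]
Thus $|\X|\le4M$ and $\gamma|\X|\le1/2$. Split $O$ into $M$ triples. A \textbf{cell} is one of these triples or a singleton of $V$. The marginals $\mu=\nu$ are
\[
\mu(0)=2n/3,\quad \mu(1)=n/3,\quad \mu=1\text{ on }V,\quad \mu=\kappa/(3L)\text{ on }O .
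\]
So $\mu(O)=\kappa n$, and the total mass is $\Lambda:=(2+\kappa)n\le3n$. We leave $\mu,\eta,\pi_k,p_k,\ph,p^*$ with mass $\Lambda$ instead of normalizing them. This commutes with IMF and multiplies each $f_k$ by $\Lambda$. Pinsker's inequality becomes $\|p-p'\|_1^2\le2\Lambda\,KL(p\|p')$.

A \textbf{link} is an ordered pair $(u,v)$ of equal or adjacent vertices. There are at most $7n$ links. Put $b_{uv}:=0$ if $u=v$, and $b_{uv}:=1$ otherwise. At the intermediate times we give the elements of $\X$ new names, and attach to each $z$ two sets $S_z,T_z\subset\X$:
\[
\begin{array}{l|cc}
z&S_z&T_z\\\hline
\sr_Q,\ \text{for each cell }Q&Q\cup H&H\\
\scol_Q,\ \text{for each cell }Q&H&Q\cup H\\
\st_{uv},\ \text{for each link }(u,v)&\{u,b_{uv}\}&\{v,1\}\\
*&\X&\varnothing\\
\text{all remaining states}&\varnothing&\varnothing
\end{array}
\]
There are enough states because $2(n+M)+7n+1\le|\X|$. We call $\sr_Q$ and $\scol_Q$ \textbf{cell states}. Let $J(\z)$ be the number of indices $j$ with $z_j\ne z_{j+1}$. Define $q$ by normalizing the weights
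\[
w(x,\z,y):=\bigl(\one_{S_{z_1}}(x)+\gamma\bigr)\,\zeta^{J(\z)}\,\bigl(\one_{T_{z_N}}(y)+\gamma\bigr),\qquad \zeta:=\frac{\gamma^3}{4N|\X|^N}.
\]
This is a product of positive functions of consecutive states, so $q$ is positive and Markov.

The idea is as follows. Mass on $(v,a)$ or $(a,v)$, with $a\in H$, gives the vertex $v$ the label $a$. If the labels are far from describing an independent set, the states $\st_{uv}$ move mass to $H\times H$ (Lemma~\ref{no}). Once $H\times H$ carries a constant share of the mass, IMF contracts quickly (Lemma~\ref{fast}). If the labels do describe an independent set, only a little mass leaks into $H\times H$, and a reservoir of mass on $O\times O$ removes it before it can multiply (Lemma~\ref{yes}).

We write $z$ for the constant sequence $\z=(z,\dots,z)$. A set in place of an argument means summation over that set, and $p_k(z):=p_k(\X,z,\X)$. Let $K(x,y):=\sum_\z w(x,\z,y)$. Then $q(\z|x,y)=w/K$ and $p_k=w\,\pi_k/K$. The choice of $\zeta$ gives, for all $x,y,z$,
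\begin{equation}\label{jumps}
\sum_\z J(\z)\,w(x,\z,y)\le\gamma^3\le\gamma\,w(x,z,y).
\end{equation}
Let $D$ be the set of pairs that lie in no rectangle $S_z\times T_z$. It consists of the pairs in $(V\cup O)^2$ that are not links. For $(x,y)\notin D$, call $z$ \textbf{typical} if $x\in S_z$ and $y\in T_z$. For $(x,y)\in D$, call $z$ typical if $x\in S_z$ or $y\in T_z$. Finally, put $\E(\pi):=\sum\pi\ln(\pi/K)$ and $\ell:=\ln\frac1{n\gamma}>0$.

\begin{lemma}\label{est}
The following hold for every $G$, $\eta$ and $k\ge0$.
\begin{enumerate}
\item[(i)] We have $n\le K\le Cn$ on $H^2$, $\gamma\le K\le18\gamma$ on $D$, and $1\le K\le10$ on all other pairs. Also $K\le4\gamma$ on $O^2$. Every coupling satisfies $\pi\le K$ outside $D$. For $x\notin H$, both $K(x,\X)$ and $K(\X,x)$ are at most $C$.
\item[(ii)] If $z$ is typical for $(x,y)$, then $q(z|x,y)\ge c/n$ for $(x,y)\in H^2$, and $q(z|x,y)\ge c$ for the other pairs. If $z$ is not typical, then $q(z|x,y)\le2\gamma$. Moreover, $p_k(z)\le C$ for $z\ne*$.
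\item[(iii)] For all $A,B\subset\X$ and all $z$,
\begin{equation}\label{recomb}
\ph(A,z,B)\ge\frac{p_k(A,z,\X)\,p_k(\X,z,B)}{2p_k(z)} .
\end{equation}
\item[(iv)] For $b\in H$ and $A\subset H$, we have $\pi_{k+1}(b,A)\ge c\,\pi_k(H,A)$ and $\pi_{k+1}(A,b)\ge c\,\pi_k(A,H)$.
\item[(v)] Every coupling satisfies $\E(\pi)\ge\ell\,\pi(D)-Cn$. Moreover, $-Cn\le\E(\pi^*)\le0$ and $f_k=\E(\pi_k)-\E(\pi^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Expanding $w$ and using \eqref{jumps}, we get
\[
K(x,y)=\#\{z:x\in S_z,\,y\in T_z\}+\gamma\,\#\{z:x\in S_z\}+\gamma\,\#\{z:y\in T_z\}+r,
\]
where $0\le r\le|\X|\gamma^2+\gamma^3\le\gamma$. The first count lies in $[2M,4M]$ on $H^2$, vanishes on $D$, and lies in $[1,8]$ elsewhere. The other two counts have a sum in $[3,17]$ on $D$, and equal to $3$ on $O^2$. This gives all the bounds on $K$. A coupling is at most $n$ on $H^2$ and at most $1$ on the other pairs, so $\pi\le K$ outside $D$.

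(ii) Outside $D$, we have $w\ge1$ for typical $z$ and $w\le2\gamma$ for the others. On $D$, we have $w\ge\gamma$ for typical $z$ and $w=\gamma^2$ for the others. Dividing by $K$ gives the bounds on $q(z|x,y)$. Now let $z\ne*$. Each pair in $H^2$ contributes at most $w\le4$ to $p_k(z)$. Any other pair for which $z$ is typical has $x\in S_z\setminus H$ or $y\in T_z\setminus H$, and these pairs have total mass at most $2$. The remaining pairs contribute at most $2\gamma\Lambda\le1$.

(iii) By \eqref{jumps}, $\sum Jp_k\le\gamma p_k(z)$. Consider the formula for $\ph(x,z,y)$. Its first factor is at least $p_k(x,z,\X)$. The product of the middle factors is at least $1-\sum_jp_k(z_j\ne z_{j+1})/p_k(z)\ge1-\gamma$. The last factor is at least $p_k(\X,z,y)/((1+\gamma)p_k(z))$. Multiply these bounds and sum over $A\times B$.

(iv) A pair $(b,y)$ with $y\notin H$ has a typical cell state, and all cell states are typical for pairs in $H^2$. By (ii), the sum of $p_k(b,z,\X)$ over the cell states is therefore at least $c\mu(b)\ge cn/3$. Each cell state also has $p_k(\X,z,A)\ge c\,\pi_k(H,A)/n$. Summing \eqref{recomb} over the cell states gives the first inequality. The second is symmetric.

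(v) Apply $\pi\ln(\pi/t)\ge-t$ with $t=K/(n\gamma)$ on $D$ and $t=K$ elsewhere. By (i), $\sum t\le Cn$, and the lower bounds follow. Since $\ln(\pi^*/K)$ is a function of $x$ plus a function of $y$, every coupling has $KL(\pi\|\pi^*)=\E(\pi)-\E(\pi^*)$. Take the coupling with mass $1$ on each $(v,v)$, $v\in V$, mass $\mu(o)$ on each $(o,0)$ and $(0,o)$, $o\in O$, mass $2n/3-\kappa n$ on $(0,0)$, and mass $n/3$ on $(1,1)$. It vanishes on $D$, so it has $\E\le0$ by (i). Hence $\E(\pi^*)\le0$.
\end{proof}

\begin{lemma}\label{fast}
For every $s>0$ there is $c_s>0$, depending only on $s$, such that $\pi_k(H,H)\ge sn$ implies $f_{k+1}\le(1-c_s)f_k$.
\end{lemma}
\begin{proof}
In this proof the constants may depend on $s$. Put $\Delta:=f_k-f_{k+1}$ and $h:=\pi_k/K$, so that $p_k=wh$ and $h\le1$ outside $D$. We must show $f_k\le C\Delta$. The second term of \eqref{pyth} will control the large values of $h$, and the first term will control the rest.

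\emph{Step 1: large values.} Let $(x,y)\in D$, and let $z=\sr_Q$, where $Q$ is the cell of $x$. We have $p_k(H,z,H)\ge c$ and $p_k(x,z,y)\ge\gamma h(x,y)$. By \eqref{recomb}, there is a constant $c_1>0$ such that, for some $b\in H$,
\[
\ph(b,z,y)\ge c_1\gamma\,h(x,y),\qquad\text{whereas}\qquad p_{k+1}(b,z,y)\le w(b,z,y)\le2\gamma .
\]
Fix a constant $R\ge\max\{3,2/c_1\}$ with $d(c_1t,2)\ge\frac{c_1}{2}t\ln t$ for all $t\ge R$, and let $\B:=\{h>R\}\subset D$. Where the first argument of $d$ exceeds the second, $d$ increases in the first and decreases in the second. So for $(x,y)\in\B$ the trajectory $(b,z,y)$ contributes at least $\frac{c_1}{2}\gamma\,h\ln h$ to $\sum d(\ph,p_{k+1})$. Each trajectory arises from at most three pairs. Hence
\begin{equation}\label{tail}
\sum_{\B}Kh\ln h\le C\Delta .
\end{equation}

\emph{Step 2: the pairs in $H^2$.} By Lemma~\ref{est}(v) and \eqref{tail}, $f_k\le\Lambda\ln R+C\Delta+Cn$. So for any constant $c_2>0$ we are done if $\Delta\ge c_2n$. Assume that $\Delta<c_2n$. Then Pinsker's inequality gives
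\[
\|\pi_k-\pi_{k+1}\|_1\le\|p_k-\ph\|_1\le\sqrt{6c_2}\,n .
\]
Let $a,b\in H$. Lemma~\ref{est}(iv) gives $\pi_{k+1}(H,a)\ge cn$, so $\pi_k(H,a)\ge cn/2$ if $c_2$ is small. A second application gives $\pi_{k+1}(b,a)\ge c'n$, so $\pi_k(b,a)\ge c'n/2$ if $c_2$ is small. We fix such a $c_2$. Then $h\ge c$ on $H^2$.

\emph{Step 3: approximation by a product.} Put $g(x,y):=h(x,1)h(1,y)/h(1,1)$. Then $g\le C$, and $g=h$ if $x=1$ or $y=1$. We claim that
\begin{equation}\label{bulk}
\sum_{\X^2\setminus\B}K(h-g)^2\le C\Delta .
\end{equation}
Write $\ph(x,z,y)=w(x,z,y)h_z(x,y)$. The matrix $h_z$ has rank one. With $e_z:=(\sqrt h-\sqrt{h_z})^2$, identity \eqref{pyth} gives
\begin{equation}\label{hell}
\sum_{x,z,y}w(x,z,y)\,e_z(x,y)\le\Delta .
\end{equation}
Let $Y$ be a $2\times2$ block of pairs on which $h\le R$. The entrywise root of $h$ on $Y$ has largest singular value at most $2\sqrt R$. Its smallest singular value is at most $(\sum_Ye_z)^{1/2}$, since the entrywise root of $h_z$ has rank one. As $|\det_Yh|\le2R\,|\det_Y\sqrt h|$, we get $(\det_Yh)^2\le C\sum_Ye_z$. Taking $Y=\{x,1\}\times\{y,1\}$, we find for all $(x,y)\notin\B$ and all $z$ that
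\begin{equation}\label{minor}
(h-g)^2(x,y)\le C\bigl[e_z(x,y)+e_z(1,y)+e_z(x,1)+e_z(1,1)\bigr].
\end{equation}
We use \eqref{hell} to show that each of four classes of pairs contributes at most $C\Delta$ to \eqref{bulk}.
\begin{itemize}
\item For a pair in $Q\times H$ use \eqref{minor} with $z=\sr_Q$, and for a pair in $H\times Q$ use $z=\scol_Q$. Here $K\le10$, all four terms have weight $w\ge1$, and each state is used at most six times.
\item For a pair in $H^2$ we have $K\le Cn$. Sum \eqref{minor} over the $n$ states $\sr_{\{v\}}$, $v\in V$. Again all terms have $w\ge1$.
\item For a link $(u,v)$ take $z=\st_{uv}$, $b=b_{uv}$ and $Y=S_z\times T_z$, on which $w\ge1$. Since $g(u,v)=h(u,1)g(b,v)/h(b,1)$ and $h(b,1)\ge c$, the bound on $\det_Yh$ gives
\[
(h-g)^2(u,v)\le C\sum_Ye_z+C(h-g)^2(b,v).
\]
The pair $(b,v)$ belongs to the first class and arises from at most seven links.
\item For $(x,y)\in D\setminus\B$ with $x\in Q$ use \eqref{minor} with $z=\sr_Q$. Here $K\le18\gamma$. The first two terms have $w\ge\gamma$, and each is used at most three times. The last two have $w\ge1$, and each is used at most $3|\X|\le2/\gamma$ times.
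\end{itemize}
This proves \eqref{bulk}.

\emph{Step 4: a product bounded below.} Let $\beta>0$ be a constant with $h\ge\beta$ on $H^2$. Call row $x$ low if $h(x,1)<\beta$, and column $y$ low if $h(1,y)<\beta$. A low row has $x\notin H$, so $K(x,\X)\le C$. Also $g\le C\beta$ on this row. By the Cauchy--Schwarz inequality,
\[
\frac{\kappa}{3L}\le\mu(x)=\sum_yKh\le C\beta+C\Bigl(\sum_{y:(x,y)\notin\B}K(h-g)^2\Bigr)^{1/2}+\sum_{y:(x,y)\in\B}Kh\ln h,
\]
where $C$ does not depend on $\beta$. Fix $\beta$ so small that $C\beta\le\kappa/(6L)$. Then each low row contributes at least a constant to the left side of \eqref{tail} or \eqref{bulk}. So there are at most $C\Delta$ low rows, and likewise at most $C\Delta$ low columns. The product
\[
\tilde g(x,y):=\max\{h(x,1),\beta\}\,\max\{h(1,y),\beta\}/h(1,1)
\]
lies in $[c,C]$ and differs from $g$ only on low rows and columns. Hence $\sum K(g-\tilde g)^2\le C\Delta$. Since $K$ is proportional to $q(x,y)$, inequalities \eqref{var}, \eqref{tail} and \eqref{bulk} give
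\[
f_k\le\sum K\,d(h,\tilde g)\le C\sum_{\X^2\setminus\B}K(h-\tilde g)^2+C\sum_{\B}Kh\ln h\le C\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{no}
If $G$ is a no-graph, then $\pi_{k+1}(H,H)\ge cn$ for every $\eta$ and every $k\ge0$.
\end{lemma}
\begin{proof}
If $\pi_k(H,H)\ge\kappa n$, apply Lemma~\ref{est}(iv). Otherwise the marginal constraints and $\mu(O)=\kappa n$ give
\[
\pi_k(V,1)\ge n/3-2\kappa n,\qquad \pi_k(H,V)\ge n-2\kappa n .
\]
Make the following random choices independently. Mark each vertex $u$ with probability $\pi_k(u,1)$. Give each vertex $v$ the label $b\in H$ with probability $\pi_k(b,v)$, and no label with the remaining probability. Let $I$ be the set of marked and labelled vertices $u$ for which there is no link $(u,v)$ with $v$ labelled $b_{uv}$.

Every $u\in I$ has label $1$, because of the link $(u,u)$, and no neighbour of $u$ has label $1$. So $I$ is independent. With $\Sigma:=\sum_{\text{links}}\pi_k(u,1)\pi_k(b_{uv},v)$, the union bound gives
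\[
(1/3-\delta)n\ge\mathbb{E}|I|\ge\pi_k(V,1)-\bigl(n-\pi_k(H,V)\bigr)-\Sigma\ge n/3-4\kappa n-\Sigma .
\]
Thus $\Sigma\ge4\kappa n$. The state $\st_{uv}$ is typical for both $(b_{uv},v)$ and $(u,1)$. By \eqref{recomb} and Lemma~\ref{est}(ii),
\[
\pi_{k+1}(H,H)\ge\sum_{\text{links}}\ph(b_{uv},\st_{uv},1)\ge c\,\Sigma.\qedhere
\]
\end{proof}

\begin{lemma}\label{yes}
Let $\sigma:V\to H$ be the indicator of an independent set of size $n/3$. Let $\eta$ put mass $1$ on each of the pairs $(v,\sigma(v))$ and $(\sigma(v),v)$, $v\in V$, and spread mass $\kappa n$ uniformly over $O^2$. Then $\eta$ is a coupling of $\mu$ and $\nu$, and $\pi_k(O,O)\ge\frac34\kappa n$ for all $k\le c/(n\gamma)$.
\end{lemma}
\begin{proof}
The marginals are correct because $|\sigma^{-1}(b)|=\mu(b)$ for $b\in H$. Define a penalty $\omega(x,y)$ by
\[
\begin{array}{c|ccc}
&y\in H&y\in V&y\in O\\\hline
x\in H&3&3\cdot\one[x\ne\sigma(y)]&1\\
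x\in V&3\cdot\one[y\ne\sigma(x)]&6\cdot\one_D(x,y)&3\\
x\in O&1&3&0
\end{array}
\]
and put $W_k:=\sum\omega\,\pi_k$. Then $W_0=0$, and the last row of the table shows that $\pi_k(O,O)\ge\kappa n-W_k$. By induction it suffices to prove that
\begin{equation}\label{drift}
W_k\le\kappa n/4\quad\Longrightarrow\quad W_{k+1}\le W_k+Cn^2\gamma .
\end{equation}
To do so, we dominate $\omega$ by a function whose mean is preserved by the Markov projection. Call $\sr_{\{v\}}$, $\scol_{\{v\}}$ ($v\in V$) and $\st_{uv}$ graph states. There are at most $9n$ of them. For every $z$ we construct $\phi_z,\psi_z:\X\to[0,6]$ with three properties.
\begin{enumerate}
\item[(P1)] $\phi_z(x)+\psi_z(y)\ge\omega(x,y)$ for all $x,y$.
\item[(P2)] Equality holds when $z$ is typical for $(x,y)$, unless $z$ is a graph state and $(x,y)\in H^2$. In that case the excess is at most $3$.
\item[(P3)] If $z=\sr_Q$ for a triple $Q\subset O$, the excess on $H\times O$ equals $1$.
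\end{enumerate}

Suppose first that $z$ is not a graph state. On $H,V,O$ let $\phi_z$ take the values $2,3,0$ and $\psi_z$ the values $1,3,0$, except that for $z=\scol_Q$ we exchange the two functions. Comparison with the table gives (P1) and (P3). It also gives equality on $H^2$, on $D$, and on $O\times H$ (on $H\times O$ if $z=\scol_Q$). These sets contain all pairs for which $z$ is typical, so (P2) holds.

For a graph state define $A_z\subset S_z$ and $B_z\subset T_z$ by
\[
(A_z,B_z):=\begin{cases}
(\{v\},\{\sigma(v)\}),&z=\sr_{\{v\}},\\
(\{\sigma(v)\},\{v\}),&z=\scol_{\{v\}},\\
(S_z\cap\{u,\sigma(v)\},\ T_z\cap\{v,\sigma(u)\}),&z=\st_{uv}.
\end{cases}
\]
No link has both $\sigma(u)=1$ and $\sigma(v)=b_{uv}$, because $\sigma$ describes an independent set. So $A_z\times B_z$ does not meet $H^2$, and $\omega$ vanishes on $A_z\times B_z$. Put
\[
\phi_z(x):=3(1+\one_V(x))\,\one[x\notin A_z],\qquad \psi_z(y):=3(1+\one_V(y))\,\one[y\notin B_z].
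\]
The penalty $\omega(x,y)$ is at most $3(1+\one_V(x))$ and at most $3(1+\one_V(y))$, which gives (P1). On $H^2$ the excess is at most $6-3=3$. Any other pair for which $z$ is typical has $x\in S_z\cap V$ or $y\in T_z\cap V$. Consider the first case, the second being symmetric. Then $\phi_z(x)=0$, and there are three possibilities. If $y\in T_z\cap H$, then $\psi_z(y)=3\cdot\one[y\ne\sigma(x)]$. If $y\in T_z\cap V$, then $(x,y)$ is a link and $\psi_z(y)=0$. If $(x,y)\in D$, then $y\notin T_z$ and $\psi_z(y)=3(1+\one_V(y))$. Each time $\psi_z(y)=\omega(x,y)$, so (P2) holds.

Now let $\Phi(x,\z,y):=\phi_{z_1}(x)+6J(\z)+\psi_{z_N}(y)$. It is a sum of functions of consecutive states, so $\sum\Phi\,p_k=\sum\Phi\,\ph$. By (P1) and $\omega\le6$, we have $\Phi\ge\omega$ on every trajectory.

The number $\rho:=p_k(H,\sr_Q,H)$ does not depend on $Q$. Also $p_k(H,z,H)\le\rho$ for every $z$, because $w(\cdot,\sr_Q,\cdot)$ takes the largest possible value $(1+\gamma)^2$ on $H^2$. Constant sequences $\z$ that are not typical have $\Phi\le12$ and total $p_k$-mass at most $2\gamma|\X|\Lambda$. Non-constant sequences have $\Phi\le18J$, and $\sum Jp_k\le\gamma\Lambda$ by \eqref{jumps}. Together with (P2), this gives
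\begin{equation}\label{up}
\sum\Phi\,p_k\le W_k+27n\rho+Cn^2\gamma .
\end{equation}

For the lower bound, let $Q\subset O$ be a triple. If $x\notin Q$, then $w(x,\sr_Q,y)\le w(x,\sr_{Q'},y)$ for all $M$ triples $Q'$, so $q(\sr_Q|x,y)\le1/M$. Hence $p_k(\sr_Q)\le\mu(Q)+\Lambda/M\le3/L$. Moreover, $p_k(Q,\sr_Q,O)\ge\pi_k(Q,O)/4$, because $K\le4\gamma$ on $O^2$. By (P3) and \eqref{recomb},
\begin{equation}\label{down}
\sum\Phi\,\ph\ge W_{k+1}+\sum_{Q\subset O}\ph(H,\sr_Q,O)\ge W_{k+1}+\frac{\rho L}{24}\,\pi_k(O,O).
\end{equation}
If $W_k\le\kappa n/4$, the last term is at least $\rho L\kappa n/32\ge27n\rho$. So \eqref{up} and \eqref{down} imply \eqref{drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{family}]
The bounds on $|\X|$ and on the normalized marginals hold by construction. Also $\alpha\ge\min_{x,y}q(*|x,y)\ge\gamma/\max K\ge c\gamma/n$.

(a) Lemmas~\ref{no} and~\ref{fast} give $f_{k+1}\le(1-c)f_k$ for every $\eta$ and all $k\ge1$. Since $f_1\le f_0$, we obtain \eqref{rate} with $c$ in place of $\lambda$.

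(b) Take $\eta$ from Lemma~\ref{yes}. It has zeros, so $\eta\ne\pi^*$ and $f_0>0$. We have $\eta/K\le1/(n\gamma)$ on $O^2$ and $\eta\le K$ elsewhere, so $\E(\eta)\le\kappa n\ell$. As $O^2\subset D$, Lemmas~\ref{est}(v) and~\ref{yes} give
\[
f_0\le\kappa n\ell+Cn,\qquad f_k\ge\tfrac34\kappa n\ell-Cn\quad\text{for }k\le c/(n\gamma).
\]
Therefore $f_k\ge f_0/2$ in this range once $\ell$ exceeds a constant $\ell_0$. Decreasing $c$ below $e^{-\ell_0}$ covers the case $\ell\le\ell_0$, since only $k=0$ is then in the range. Comparison with \eqref{rate} gives $(k-1)\lambda\le\ln2$ for $k=\lfloor c/(n\gamma)\rfloor$. With $\lambda\le1$, this yields $\lambda\le Cn\gamma$.

(c) We first show that $\pi^*(H,H)\ge cn$. Suppose that $\pi^*(H,H)\le n/8$. Then $\pi^*(V,H)$ and $\pi^*(H,V)$ are at least $n-n/8-\kappa n\ge3n/4$. So some vertex $v$ has $\pi^*(v,H)+\pi^*(H,v)\ge3/2$, and both terms are at least $1/2$. Choose $a,b\in H$ with $\pi^*(v,a),\pi^*(b,v)\ge1/4$. The matrix $h^*=\pi^*/K$ has rank one, and $h^*(v,v)\le1$ because $(v,v)$ is a link. Thus $h^*(b,a)\ge h^*(v,a)h^*(b,v)\ge40^{-2}$. In all cases $\pi^*(H,H)\ge n/1600$.

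If the normalized error $f_k/\Lambda$ is below a small constant, Pinsker's inequality now gives $\pi_k(H,H)\ge n/3200$, and Lemma~\ref{fast} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Let $c_0,C_0$ be the constants of Theorem~\ref{family}, with $C_0$ an integer. We may assume that $n$ is large. The size $|\X|=(3L+1)n+2$ does not depend on $\gamma$, and we take $\gamma=4^{-|\X|}$. The factors of $w$ have polynomially many bits. The initial law and the transition matrices of $q$ are obtained from them by matrix multiplication and normalization, so the input is computed from $G$ in polynomial time. Since $\alpha\ge c_0\gamma/n$, every graph gives
\begin{equation}\label{sep}
C_0n\gamma\le\tau<c_0,
\end{equation}
where $\tau$ is defined with $C=C_0/c_0$. By Theorem~\ref{family}, no-graphs have $\lambda\ge c_0$ and yes-graphs have $\lambda\le C_0n\gamma\le\tau$. This proves (a).

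For (b), note that $\hat\lambda\le C_0n\gamma$ on yes-graphs. If $\hat\lambda>C_0n\gamma$ held for all but finitely many no-graphs, this comparison would distinguish the two kinds of graphs in polynomial time. So, unless $\mathrm{P}=\mathrm{NP}$, infinitely many no-graphs have $\hat\lambda\le C_0n\gamma\le\tau$.

For the last claim take $\gamma=n^{-r}$ with $r=\lceil2/\theta\rceil\ge3$. As $N$ and $r$ are fixed, all entries of the input are ratios of polynomially bounded integers. We have $C_0n\gamma=C_0n^{1-r}$, $\alpha\ge c_0n^{-r-1}$ and $(1-\theta)(r+1)<r-1$. So \eqref{sep} holds for large $n$ with $\tau=\min\{|\X|^{-1},\alpha^{1-\theta}\}$, and the same argument applies.
\end{proof}

\end{document}
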